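# Least critical values of confidence bands for functional derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual simultaneous band for a derivative of a mean curve extends a fixed number of standard errors to either side of the estimate. We ask how small this critical value can be, assuming only that the limiting Gaussian process is continuous and has positive variance everywhere. For periodic curves the answer is exactly $\{2\log(1/\alpha)\}^{1/2}$, at every confidence level $1-\alpha$ and for every derivative of order at least one. It is attained only when the covariance of the derivative has rank two. Without periodicity the same number is a sharp threshold: any smaller bound on the critical value for the derivative implies a bound on the critical value for the mean, and no larger bound does. For gradients with nonsingular covariance on a compact manifold, the least critical value is a chi quantile whose degrees of freedom equal the immersion dimension. The proofs rest on an exact identity that splits an independent $\chi_1^2$ variable off the squared supremum of a standardized Gaussian process. Finite-sample versions are given for Gaussian trajectories.

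*Keywords:* Chi-bar-squared distribution; Functional data; Gaussian supremum; Immersion; Periodic curves

## 1. Introduction

Questions about growth rates and turning points in functional data analysis concern a derivative $\mu^{(\nu)}$ of the mean function, and they call for statements that hold over the whole domain. Cao et al. (2012) constructed spline confidence bands for this purpose. Related work includes Degras (2011) on bands for the mean, Dai et al. (2018) on the covariance of derivatives, and Berger and Holzmann (2025) on optimal rates and limit theorems.

The half-width of such a band is the pointwise standard error times a critical value $q_{1-\alpha}$, which depends on the covariance and is found by simulation. The same recipe is used for every $\nu$. Derivatives differ from the curves themselves in one respect, however: Rolle's theorem can force them to vanish somewhere. In this paper we ask what differentiation does to the critical value.

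Upper bounds for critical values are well developed; see Šidák (1967), Naiman (1986), Liebl and Reimherr (2023) and Mulgund (2026). So are approximations for small $\alpha$, which go back to the tube formula of Hotelling (1939); see Telschow and Schwartzman (2022). The standard lower bound valid for all covariances is the pointwise quantile $z_{1-\alpha/2}$ (see, e.g., Su, 2027). For periodic curves, the theorem of Fenchel (1929) bounds the length in the tube formula from below. This does not bound the critical value at a fixed level, because the tube may overlap itself.

The closest lower bounds come from geometry. Gordon (1988) related the Gaussian width of a set to its intersections with random subspaces, but his inequality loses exactly the degree of freedom at issue here. Exact relations are known for convex cones (Amelunxen et al., 2014). Sharp tube bounds are known for zero sets of odd maps, through the waist theorem (Gromov, 2003; Akopyan and Karasev, 2018). Crofton's formula bounds the measure of a set that meets every equator (Akopyan et al., 2016), but not the measure of its neighborhoods. The set that indexes a derivative band need not be convex, nor need it contain the zero set of an odd map of the relevant codimension.

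We prove a lower bound for every continuous standardized Gaussian process on a compact set. Its absolute supremum stochastically dominates $\chi_D$, where $D$ is the number of independent copies needed to leave no common zero. It follows that a 95% derivative band for periodic data with positive pointwise variance needs at least 2.448 standard errors, although 1.960 can suffice for the mean. For general curves on an interval, 2.448 is also the point at which the critical value for the derivative ceases to control that for the mean. The argument counts crossings along a random line, in the manner of Crofton and Rice. It also uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986), which Ota (2026) applied to near-maximizers.

Section 2 describes the model and gives the identity and the general bound. Section 3 treats asymptotic bands and then finite samples. Section 4 contains examples. The assumptions and all proofs are collected in the Appendix.

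## 2. Models and Gaussian suprema

### 2.1. Models

Let $X_1,\ldots,X_n$ be independent copies of a random curve $X$ on $[0,1]$, with mean $\mu$ and covariance $G$. The data are

$$Y_{ij}=X_i(j/N)+\sigma(j/N)\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N. \tag{1}$$

Let $\eta$ be the centered Gaussian process with covariance $G$, and let $\Sigma$ be the covariance of $\eta^{(\nu)}$. We suppose that $\eta$ has $C^\nu$ paths and that $\Sigma(t,t)>0$ for all $t$; this is Assumption (A2). Put $\zeta(t)=\Sigma(t,t)^{-1/2}\eta^{(\nu)}(t)$. The band of Cao et al. (2012) is

$$\hat\mu^{(\nu)}(t)\pm n^{-1/2}q^{(\nu)}_{1-\alpha}\Sigma(t,t)^{1/2},\qquad t\in[0,1], \tag{2}$$

where $\hat\mu$ is a spline estimator and $q^{(\nu)}_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\sup_t|\zeta(t)|$. This quantile depends on the model only through $G$, so $X$ need not be Gaussian before Section 3.2.

We call the model *closed* if $\nu\ge1$ and $\eta^{(\nu-1)}(0)=\eta^{(\nu-1)}(1)$ almost surely; this is Assumption (A3). Periodic models are closed for every $\nu\ge1$. For $\nu=1$, so are models in which $X(1)-X(0)$ is nonrandom, as for distribution functions and warping functions.

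### 2.2. Common zeros

More generally, let $\zeta$ be a centered Gaussian process with unit variance and continuous paths on a compact metric space $S$; this is Assumption (A1). Write

$$M=\max_S|\zeta|,\qquad V=\max_S\zeta .$$

The *rank* $r\le\infty$ is the dimension of the span of $\{\zeta(t):t\in S\}$. Let $\zeta_1,\zeta_2,\ldots$ be further independent copies of $\zeta$, and define

$$S_0=S,\qquad S_k=\{t\in S:\zeta_1(t)=\cdots=\zeta_k(t)=0\},\qquad D=\min\{k:S_k=\emptyset\}.$$

Throughout, $Z,Z_1,Z_2,\ldots$ are independent standard normal variables, independent of these processes. We put $\chi_k^2=Z_1^2+\cdots+Z_k^2$, $\chi_0=0$ and $\bar\Phi(u)=P(Z>u)$. The $(1-\alpha)$-quantile of $\chi_k$ is denoted by $c_k$, so that

$$c_1=z_{1-\alpha/2},\qquad c_2=\{2\log(1/\alpha)\}^{1/2}.$$

### 2.3. A distributional identity

Consider the best uniform approximation of $\zeta$ by a multiple of $\zeta_1$, and its one-sided counterpart:

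$$R=\inf_{y\in\mathbb R}\max_S|\zeta+y\zeta_1|,\qquad R^+=\inf_{y\in\mathbb R}\Big\{\max_S(\zeta+y\zeta_1)\Big\}_+ .$$

In least squares, fitting one regressor removes one degree of freedom. The next proposition shows that the same is exactly true in the supremum norm, whatever the correlation function.

**Proposition 1.** *Under Assumption* (A1) *in the Appendix,*

$$M^2\overset{d}{=}R^2+Z^2, \tag{3}$$

$$V_+^2\overset{d}{=}I\Big(\max_S\zeta_1>0\Big)\{(R^+)^2+Z^2\}. \tag{4}$$

No multiple of $\zeta_1$ can change $\zeta$ at a zero of $\zeta_1$. Hence $R\ge\max_{S_1}|\zeta|$, and the proposition can be applied again on $S_1$. Iteration gives the following result.

**Theorem 1.** *Under Assumption* (A1), *$D$ is almost surely finite, and for every $u>0$,*

$$P(M>u)\ge P(\chi_D>u), \tag{5}$$

$$P(V>u)\ge \tfrac12P(\chi_{D-1}>u)+\tfrac12P(\chi_D>u). \tag{6}$$

*Equality holds in* (5) *for some $u>0$ if and only if $r<\infty$ and $D=r$ almost surely. It then holds for all $u$.*

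**Remark 1.** For finite $r$, Scheffé's bound says that $M$ is stochastically at most $\chi_r$, and (5) is its counterpart from below. In particular $ED\le EM^2$. If $D>k$ almost surely, the min–max inequality of Gordon (1988) gives $EM\ge E\chi_k$, which is trivial for $k=1$. Theorem 1 replaces $\chi_k$ by $\chi_{k+1}$ and compares the whole distributions.

When $\zeta$ is the canonical process on the unit vectors of a closed convex cone other than a subspace, (6) is an equality, by the chi-bar-squared law and the conic Crofton formula (Amelunxen et al., 2014). Thus the formula that is exact for convex cones is a lower bound for all compact index sets.

## 3. Confidence bands

### 3.1. Asymptotic confidence bands

We return to the band (2). Let $\beta$ be the probability that $\eta^{(\nu)}$ vanishes somewhere in $[0,1]$.

**Theorem 2.** *Under Assumption* (A2), *for every $u>0$,*

$$P\Big\{\sup_t|\zeta(t)|>u\Big\}\ge 2(1-\beta)\bar\Phi(u)+\beta e^{-u^2/2}, \tag{7}$$

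$$P\Big\{\sup_t\zeta(t)>u\Big\}\ge \bar\Phi(u)+\tfrac12\beta e^{-u^2/2}. \tag{8}$$

*For each $\beta\in[0,1]$ there is a model that attains* (8) *and comes within $2\beta\bar\Phi(u)$ of* (7). *It attains* (7) *if $\beta$ is $0$ or $1$.*

**Corollary 1.** *Under Assumptions* (A2) *and* (A3), *for every $\alpha\in(0,1)$,*

$$q^{(\nu)}_{1-\alpha}\ge\{2\log(1/\alpha)\}^{1/2},$$

*with equality if and only if $\Sigma$ has rank two.*

**Remark 2.** For smooth $\zeta$, the Rice–Naiman upper bound for the left side of (7) is $2\bar\Phi(u)+me^{-u^2/2}$, where $m$ is the expected number of zeros. Inequality (7) is a converse, with the probability of a zero in place of the expected number. For smooth processes (8) can also be read off from the record formula (Azaïs and Wschebor, 2009), but it supplies only half of the exponential term in (7). We do not determine the exact two-sided minimum for $0<\beta<1$.

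We next compare the critical values for different derivatives of one model. The constant $c_2$ is decisive here even when the model is not closed.

**Theorem 3.** *Fix $\nu\ge1$ and $\alpha\in(0,1)$, and consider the models that satisfy Assumption* (A2) *at each of the orders $0,\ldots,\nu$.*

(i) *For $x\ge c_1$, the quantity*

$$\sup\big\{q^{(0)}_{1-\alpha}:\ q^{(\nu)}_{1-\alpha}\le x\big\}$$

*is finite if $x<c_2$ and infinite if $x>c_2$.*

(ii) *Over the periodic models, the closure of the set of vectors $(q^{(0)}_{1-\alpha},\ldots,q^{(\nu)}_{1-\alpha})$ is $[c_1,\infty)\times[c_2,\infty)^\nu$.*

Part (i) leaves the single value $x=c_2$ undecided. Part (ii) says that, up to closure, Corollary 1 is the only restriction that differentiation places on the critical values of periodic data. In particular they need not increase with the order of the derivative.

The two degrees of freedom in Corollary 1 reflect the fact that a circle can be immersed in the plane but not in the line. Let $\mathcal T$ be a compact smooth Riemannian manifold of positive dimension, possibly with boundary. Let $\iota(\mathcal T)$ be the least $k$ for which there is a $C^1$ immersion of $\mathcal T$ in $\mathbb R^k$. For data on $\mathcal T$, the analogue of (2) is a family of confidence ellipsoids for $\nabla\mu(t)$. Its critical value is the $(1-\alpha)$-quantile of

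$$\sup_{t\in\mathcal T}\big[\nabla\eta(t)^{\mathrm T}\{\operatorname{cov}\nabla\eta(t)\}^{-1}\nabla\eta(t)\big]^{1/2}. \tag{9}$$

**Theorem 4.** *Among centered Gaussian fields $\eta$ on $\mathcal T$ with $C^1$ paths and everywhere nonsingular $\operatorname{cov}\nabla\eta(t)$, the least $(1-\alpha)$-quantile of* (9) *is $c_{\iota(\mathcal T)}$. A single field attains it for all $\alpha\in(0,1)$.*

### 3.2. Finite samples

For Gaussian trajectories, the bound cannot be avoided by changing the estimator. It also has an exact analogue when the variance is estimated from fully observed curves. Let $s_n^2(t)$ be the sample variance of $X_1^{(\nu)}(t),\ldots,X_n^{(\nu)}(t)$, with divisor $n-1$, and put

$$T_n(t)=n^{1/2}\{\bar X^{(\nu)}(t)-\mu^{(\nu)}(t)\}/s_n(t).$$

**Theorem 5.** *Suppose that Assumptions* (A2) *and* (A4) *hold, so that $X$ is Gaussian, and let $u>0$.*

(i) *Let $\mathcal V$ be a closed subspace of $C^\nu[0,1]$ that contains the paths of $\eta$. Every band with continuous limits $\hat L,\hat U$ computed from the data* (1) *satisfies*

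$$\inf_{\mu\in\mathcal V}P_\mu\Big\{\hat L(t)\le\mu^{(\nu)}(t)\le\hat U(t)\le\hat L(t)+2un^{-1/2}\Sigma(t,t)^{1/2}\ \text{ for all }t\Big\}\le P(\chi_D\le u).$$

(ii) *If $n\ge2$ and $s_n$ almost surely has no zero, then $D<n$ almost surely and*

$$P\Big\{\sup_t|T_n(t)|>u\Big\}\ge P\Big\{\frac{(n-1)\chi_D^2}{\chi_n^2-\chi_D^2}>u^2\Big\}. \tag{10}$$

*If Assumption* (A3) *also holds, the left side is at least $\{1+u^2/(n-1)\}^{-(n-2)/2}$, with equality when $\Sigma$ has rank two.*

## 4. Examples

Both simulation models of Cao et al. (2012) are closed for $\nu=1$. Their Model I has the eigenfunctions $-\sqrt2\cos\{2\pi(t-0.5)\}$ and $\sqrt2\sin\{4\pi(t-0.5)\}$, whose derivatives have no common zero. It is therefore an extremal case of Corollary 1, and its critical value is exactly $c_2$ whatever the two positive eigenvalues.

Their Model II has the eigenfunctions $\sqrt2\sin(\pi kt)$, $k\le8$. These vanish at both endpoints, and the first two have no common stationary point. The rank is eight, so the critical value exceeds $c_2$ at every level.

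Table 1 lists the values given by Theorem 4. Its last row holds because every closed surface can be immersed in $\mathbb R^3$ and none in $\mathbb R^2$.

**Table 1.** Least critical values for first derivatives.

| Domain | $\iota(\mathcal T)$ | 95% | 99% |
|---|---|---|---|
| Interval | 1 | 1.960 | 2.576 |
| Circle or planar disc | 2 | 2.448 | 3.035 |
| Sphere, torus or any closed surface | 3 | 2.795 | 3.368 |

In any closed model satisfying (A2), pointwise 95% intervals for the derivative have limiting simultaneous coverage at most $1-e^{-c_1^2/2}<0.854$. With $n=30$ Gaussian curves, Theorem 5(ii) raises the least studentized 95% critical value to 2.630.

## Appendix A

The assumptions are as follows.

(A1) *$S$ is a nonempty compact metric space, and $\zeta$ is a centered Gaussian process on $S$ with continuous paths and $E\zeta^2(t)\equiv1$.*

(A2) *The centered Gaussian process $\eta$ with covariance $G$ has paths in $C^\nu[0,1]$, and $\Sigma(t,t)=\operatorname{var}\eta^{(\nu)}(t)>0$ for all $t$.*

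(A3) *$\nu\ge1$, and $\eta^{(\nu-1)}(0)=\eta^{(\nu-1)}(1)$ almost surely.*

(A4) *$X$ is Gaussian with paths in $C^\nu[0,1]$. The errors in* (1) *are independent of the trajectories, and their law does not depend on $\mu$.*

Assumption (A2) implies (A1) with $S=[0,1]$, and it follows from the fourth and fifth assumptions of Cao et al. (2012). We use the following standard facts.

**Lemma A1.** *Under Assumption* (A1):

(a) *The law of $V$ has no atoms.*

(b) *If $\xi$ lies in the closed span of $\{\zeta(t)\}$ and $h(t)=E\{\xi\zeta(t)\}$, then $P(\|\zeta-h\|_\infty<\epsilon)>0$ for all $\epsilon>0$.*

(c) *$\operatorname{var}M\le1$.*

(d) *The function $u\mapsto P(M\le u)$ is log-concave.*

(e) *$P(\|\zeta-h\|_\infty\le u)\le P(M\le u)$ for all $h\in C(S)$.*

Part (a) follows from Chernozhukov et al. (2014, Theorem 2.1). The others are the support theorem, the Poincaré inequality, log-concavity and Anderson's inequality for Gaussian measures; see Bogachev (1998). By (d), the distribution function of $M$ is strictly increasing wherever it lies in $(0,1)$. Convergence in distribution to $M$ therefore implies convergence of all quantiles.

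### A.1. Proof of Proposition 1

Identity (3) is (4) applied to the process $\pm\zeta(t)$ on $S\times\{-1,1\}$, so it suffices to prove (4). Fix $\lambda>0$ and put

$$f(y)=\Big\{\max_S(\zeta+y\zeta_1)\Big\}_+,\qquad \Lambda=\lambda\int_{\mathbb R}f(y)|f'(y)|e^{-\lambda f(y)^2/2}\,dy .$$

The function $f$ is convex and Lipschitz, and $\Lambda$ is the total variation of $e^{-\lambda f^2/2}$. We compute $E\Lambda$ in two ways.

By Lemma A1(a), almost surely one of three cases occurs.

- If $\min\zeta_1<0<\max\zeta_1$, then $f$ decreases from $\infty$ to $R^+$ and increases back to $\infty$. Hence $\Lambda=2e^{-\lambda(R^+)^2/2}$.
- If $\min\zeta_1>0$, then $f$ increases from $0$ to $\infty$. Hence $\Lambda=1$ and $R^+=0$.
- If $\max\zeta_1<0$, then $f$ decreases from $\infty$ to $0$. Hence $\Lambda=1$.

The last two cases are equally likely, so

$$E\Lambda=2E\big\{e^{-\lambda(R^+)^2/2}I(\max\zeta_1>0)\big\}. \tag{A.1}$$

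For the second computation, let $c=(1+y^2)^{1/2}$ and

$$U_y=(\zeta+y\zeta_1)/c,\qquad W_y=(\zeta_1-y\zeta)/c .$$

For each $y$ these are independent copies of $\zeta$, and $\zeta_1=(yU_y+W_y)/c$. By the measurable maximum theorem, there is a Borel map $\tau:C(S)\to S$ that selects a maximizer. Put $\tau_y=\tau(U_y)$ and $V_y=U_y(\tau_y)$, so that $f(y)=c(V_y)_+$.

If $f(y)>0$, the line $y'\mapsto\zeta(\tau_y)+y'\zeta_1(\tau_y)$ supports $f$ at $y$. Thus $f'(y)=\zeta_1(\tau_y)$ whenever this derivative exists. It follows that, for almost every $y$,

$$f(y)|f'(y)|=(V_y)_+\,|yV_y+W_y(\tau_y)| .$$

The point $\tau_y$ is a function of $U_y$, and $W_y$ has unit variance everywhere. Hence $(V_y,W_y(\tau_y))$ has the law of $(V,Z)$. Tonelli's theorem and the substitution $w=yV$ give

$$\begin{aligned}
E\Lambda&=\lambda E\Big\{I(V>0)\int_{\mathbb R}V|yV+Z|\,e^{-\lambda(1+y^2)V^2/2}\,dy\Big\}\\
&=\lambda E\big\{e^{-\lambda V^2/2}I(V>0)\big\}\int_{\mathbb R}E|w+Z|\,e^{-\lambda w^2/2}\,dw .
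\end{aligned}$$

The last integral equals $(2\pi/\lambda)^{1/2}E|\lambda^{-1/2}Z_1+Z|=2(1+\lambda)^{1/2}/\lambda$. Comparison with (A.1) yields

$$E\big\{e^{-\lambda V^2/2}I(V>0)\big\}=(1+\lambda)^{-1/2}E\big\{e^{-\lambda(R^+)^2/2}I(\max\zeta_1>0)\big\}.$$

Now $(1+\lambda)^{-1/2}=Ee^{-\lambda Z^2/2}$. Adding $P(V\le0)=P(\max\zeta_1\le0)$ shows that the two sides of (4) have the same Laplace transform. □

### A.2. Proof of Theorem 1

Maxima over the empty set are taken to be zero. Maxima over $S_k$ are measurable; for instance, $\max_{S_k}|\zeta|$ is the limit of $\max_S(|\zeta|-L\sum_{j\le k}|\zeta_j|)_+$ as $L\to\infty$. Define

$$R_k=\inf_y\max_{S_{k-1}}|\zeta+y\zeta_k|,\qquad Q_k=\max_{S_k}\zeta^2+\chi^2_{k\wedge D},\qquad \tilde Q_k=R_k^2+\chi^2_{k\wedge D}.$$

Condition on $(\zeta_j,Z_j)_{j<k}$. If $S_{k-1}$ is empty, then $Q_{k-1}=\tilde Q_k$. Otherwise $D\ge k$, and (3) applies to the restriction of $\zeta$ to $S_{k-1}$. Since also $R_k\ge\max_{S_k}|\zeta|$, we obtain

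$$Q_{k-1}\overset{d}{=}\tilde Q_k\ge Q_k,\qquad k\ge1. \tag{A.2}$$

As $Q_0=M^2$, this gives $P(M>u)\ge P(\chi_{k\wedge D}>u)$. Letting $k\to\infty$ and then $u\to\infty$ shows that $P(D=\infty)=0$. Letting only $k\to\infty$ proves (5).

The same argument with (4) shows that $V_+^2$ stochastically dominates $\sum_{j\le D}J_jZ_j^2$, where $J_j=I(\max_{S_{j-1}}\zeta_j>0)$. If $j<D$, then $\zeta_j$ has a zero on $S_{j-1}$, so $J_j=1$ almost surely by Lemma A1(a). The event $\{D=j\}$ is unchanged when $\zeta_j$ is replaced by $-\zeta_j$, and on this event at least one of the two signs gives $J_j=1$. Hence $P(J_D=1\mid D)\ge1/2$, which proves (6).

We turn to the case of equality. If $r<\infty$, the Cauchy–Schwarz inequality shows that $M$ is stochastically at most $\chi_r$. Thus $D=r$ almost surely gives equality in (5) for all $u$.

Conversely, suppose that equality holds at some $u>0$. The probabilities $P(Q_k>u^2)$ decrease from $P(M>u)$ to a limit that is at least $P(\chi_D>u)$, so they are constant. By (A.2),

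$$P(Q_k\le u^2<\tilde Q_k\mid\zeta_1,\ldots,\zeta_k)=0\quad\text{almost surely, for every }k. \tag{A.3}$$

Fix $\zeta_1,\ldots,\zeta_k$, and let $\mathcal H_j$ be the closed span of $\{\zeta(t):t\in S_j\}$. Suppose that $\mathcal H_{k-1}\ominus\mathcal H_k$ has dimension at least two. For $\xi$ in this space, the functions $h(t)=E\{\xi\zeta(t)\}$ vanish on $S_k$, and their restrictions to $S_{k-1}$ form a space of dimension at least two. One of them is therefore not a multiple of $\zeta_k$ on $S_{k-1}$. Scale it so that

$$\inf_y\max_{S_{k-1}}|h+y\zeta_k|>2u .$$

By Lemma A1(b), the event $\{\|\zeta-h\|_\infty<u/2,\ \chi_k^2<u^2/2\}$ has positive probability. On it $Q_k<u^2<\tilde Q_k$, so the conditional probability in (A.3) is positive.

Almost surely, then, $\mathcal H_k$ has codimension at most one in $\mathcal H_{k-1}$ for every $k$. Since $\mathcal H_D=\{0\}$, we have $r\le D<\infty$. Finally $ED\le EM^2\le r$, so $D=r$ almost surely. □

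### A.3. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** We have $D\ge1$ and $P(D\ge2)=\beta$. Replacing $D$ by $D\wedge2$ in (5) and (6), and using $P(\chi_2>u)=e^{-u^2/2}$, gives (7) and (8).

Now take $\eta^{(\nu)}(t)=Z_1\cos(\pi\beta t)+Z_2\sin(\pi\beta t)$, which has a zero with probability $\beta$. In the plane of $(Z_1,Z_2)$, the event $\{V>u\}$ consists of three pieces. One is the part of a sector of angle $\pi\beta$ beyond radius $u$, and has probability $\beta e^{-u^2/2}/2$. The other two lie in the adjoining quadrants, and each has probability $\bar\Phi(u)/2$. So (8) is an equality, and

$$P(M>u)\le2P(V>u)=2\bar\Phi(u)+\beta e^{-u^2/2}.$$

For $\beta=0$ and $\beta=1$, $M$ equals $\chi_1$ and $\chi_2$ respectively. □

**Proof of Corollary 1.** Rolle's theorem gives $D\ge2$, so $q^{(\nu)}_{1-\alpha}\ge c_2$ by (5). If $r=2$, equality follows from Scheffé's bound. Conversely, equality gives

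$$\alpha\ge P(M>c_2)\ge P(\chi_D>c_2)\ge P(\chi_2>c_2)=\alpha .$$

Thus $D=2$ almost surely, and $r=2$ by Theorem 1. □

### A.4. Proof of Theorem 3

We begin with (ii). The vectors lie in the stated set by Corollary 1 and the pointwise bound $q^{(0)}_{1-\alpha}\ge c_1$. Conversely, fix $x_0\ge c_1$ and $x_1,\ldots,x_\nu\ge c_2$. With independent standard normal coefficients, let

$$\omega_j(t)=Z_j\cos(2\pi jt)+Z_j'\sin(2\pi jt),\qquad \psi_K=K^{-1/2}\sum_{j=2}^{K+1}\omega_j .$$

The values of $\psi_K$ at $1/K,\ldots,K/K$ are independent, so its critical value tends to infinity with $K$.

For $\psi=Z$ or $\psi=\omega_1$, the process $\psi\cos\theta+\psi_K\sin\theta$ has unit variance. By Lemma A1(d), its critical value is continuous in $\theta$. At $\theta=0$ this value is $c_1$ or $c_2$ respectively. When $\psi=\omega_1$, the process has periodic primitives of all orders. Hence there are independent Gaussian trigonometric polynomials $\eta_0,\ldots,\eta_\nu$ such that $\eta_l^{(l)}$ has unit variance and critical value $x_l$.

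For a positive integer $L$, put $\eta(t)=\sum_{j=0}^\nu L^{-j^2/2}\eta_j(L^jt)$. This periodic model satisfies (A2) at each order $l\le\nu$, and

$$L^{-l^2/2}\eta^{(l)}(t)=\sum_{j=0}^\nu L^{-(j-l)^2/2}\eta_j^{(l)}(L^jt).$$

As $L\to\infty$, the terms with $j\ne l$ tend to zero uniformly in $t$, both almost surely and in variance. The term with $j=l$ has the same absolute supremum as $\eta_l^{(l)}$. Therefore $q^{(l)}_{1-\alpha}\to x_l$ for every $l$. This proves (ii), and also the case $x>c_2$ of (i).

It remains to treat $q^{(\nu)}_{1-\alpha}\le x<c_2$. By (7), $\beta\le\alpha e^{x^2/2}<1$. Put $\delta=(1-\alpha e^{x^2/2})/2$ and $\xi=I(\min\zeta>0)$, so that $E\xi=(1-\beta)/2\ge\delta$. Since $P\{0<\zeta(t)<\delta\}\le\delta/2$, we have $E\{\xi\zeta(t)\}\ge\delta^2/2$ for all $t$. Consequently

$$|\eta^{(\nu)}(t)|\le2\delta^{-2}M\,E\{\xi\eta^{(\nu)}(t)\},\qquad t\in[0,1]. \tag{A.4}$$

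Let $g(t)=G(t,t)^{1/2}$. Choose weighted Fekete points $t_1,\ldots,t_\nu$, that is, points maximizing $\prod_{i<l}|t_i-t_l|\big/\prod_ig(t_i)$. They are distinct. Let $\ell_1,\ldots,\ell_\nu$ be their Lagrange polynomials. Replacing $t_i$ by $t$ cannot increase the product, so $|\ell_i(t)|g(t_i)\le g(t)$. The interpolation error

$$e(t)=\eta(t)-\sum_{i=1}^\nu\ell_i(t)\eta(t_i)$$

therefore has standard deviation at most $(\nu+1)g(t)$.

By the B-spline representation of divided differences (de Boor, 2001), $e(t)=\int_0^1K_t(s)\eta^{(\nu)}(s)\,ds$, where $K_t$ is nonrandom and does not change sign. Integrating (A.4) against $|K_t|$ gives

$$|e(t)|\le2\delta^{-2}M\,|E\{\xi e(t)\}|\le2(\nu+1)\delta^{-2}Mg(t).$$

Hence

$$\sup_t\frac{|\eta(t)|}{g(t)}\le\sum_{i=1}^\nu\frac{|\eta(t_i)|}{g(t_i)}+2(\nu+1)\delta^{-2}M .$$

Since $P(M\le x)\ge1-\alpha$, Lemma A1(c) and Chebyshev's inequality give $EM\le x+(1-\alpha)^{-1/2}$. Markov's inequality now yields

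$$q^{(0)}_{1-\alpha}\le\alpha^{-1}\big[\nu+2(\nu+1)\delta^{-2}\{x+(1-\alpha)^{-1/2}\}\big],$$

which does not depend on the model. □

### A.5. Proof of Theorem 4

Let $S$ be the unit tangent bundle of $\mathcal T$, and let $\zeta(t,v)$ be the directional derivative $\partial_v\eta(t)$ divided by its standard deviation. Then (A1) holds, and $M$ equals (9). For independent copies $\eta_1,\eta_2,\ldots$, the set $S_k$ is empty exactly when $(\eta_1,\ldots,\eta_k):\mathcal T\to\mathbb R^k$ is an immersion. Thus $D\ge\iota=\iota(\mathcal T)$, and (5) gives the lower bound.

If $(F_1,\ldots,F_\iota)$ is an immersion, then $\eta=\sum_{j\le\iota}Z_jF_j$ has nonsingular gradient covariance and $r\le\iota$. By Scheffé's bound, its critical value is at most $c_\iota$. □

### A.6. Proof of Theorem 5

We first transfer (A.2) to the sphere.

**Lemma A2.** *Let $A$ be a nonempty compact set of unit vectors in $\mathbb R^n$, and let $\mathbf g,\mathbf g_1,\ldots,\mathbf g_n$ be independent standard normal vectors. Let $D_A$ be the least $k$ for which no point of $A$ is orthogonal to all of $\mathbf g_1,\ldots,\mathbf g_k$. Then $\max_{a\in A}\langle a,\mathbf g\rangle^2/|\mathbf g|^2$ stochastically dominates $\chi^2_{D_A}/\chi^2_n$.*

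**Proof.** Use the notation of Section A.2, with $\zeta(a)=\langle a,\mathbf g\rangle$ and $\zeta_k(a)=\langle a,\mathbf g_k\rangle$. Let $\mathbf e_1,\ldots,\mathbf e_n$ be the Gram–Schmidt basis of $\mathbf g_1,\ldots,\mathbf g_n$. The set $S_{k-1}$ is orthogonal to $\mathbf e_1,\ldots,\mathbf e_{k-1}$, and on it $\zeta_k$ is a nonzero multiple of $\langle\cdot,\mathbf e_k\rangle$. So $R_k$ and $\max_{S_k}|\zeta|$ depend on $\mathbf g$ only through $\langle\mathbf g,\mathbf e_j\rangle$, $j>k$.

We may therefore replace $Z_j$ by $\langle\mathbf g,\mathbf e_j\rangle$ in $Q_k$ and $\tilde Q_k$ without changing either law, and (A.2) still holds. Each of these variables is now $|\mathbf g|^2$ times a $[0,1]$-valued variable independent of $|\mathbf g|$. Comparing moments gives

$$Q_{k-1}/|\mathbf g|^2\overset{d}{=}\tilde Q_k/|\mathbf g|^2\ge Q_k/|\mathbf g|^2,\qquad1\le k\le n.$$

Since $S_n$ is empty, $Q_n=\sum_{j\le D_A}\langle\mathbf g,\mathbf e_j\rangle^2$, and the lemma follows. □

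**Proof of Theorem 5.** For (i) we use the classical Bayes argument. Draw $\mu$ from the law of $a\eta$, where $a>0$. A covariance calculation shows that $\mu-na^2(1+na^2)^{-1}\bar X$ is independent of the trajectories and the errors, and has covariance $G/(n+a^{-2})$.

Given the data, the event in (i) thus confines a copy of $\zeta$ to a fixed sup-norm ball of radius $u_a=u\{1+(na^2)^{-1}\}^{1/2}$. By Lemma A1(e) and (5), its probability is at most $P(\chi_D\le u_a)$. The infimum over $\mu$ is at most the average, and we let $a\to\infty$.

For (ii), let $\mathbf z(t)\in\mathbb R^n$ have the coordinates $\Sigma(t,t)^{-1/2}\{X_i^{(\nu)}(t)-\mu^{(\nu)}(t)\}$. Its coordinates in any fixed orthonormal basis are independent copies of $\zeta$. The zeros of $s_n$ are the common zeros of $n-1$ such coordinates, so $D<n$ almost surely.

Put $A=\{\mathbf z(t)/|\mathbf z(t)|:t\in[0,1]\}$ and $\mathbf v=n^{-1/2}(1,\ldots,1)^{\mathrm T}$. Then

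$$\sup_tT_n^2(t)=\frac{(n-1)\rho}{1-\rho},\qquad\rho=\max_{a\in A}\langle a,\mathbf v\rangle^2 .$$

The law of $A$ is rotation invariant, so $\mathbf v$ may be replaced by an independent vector $\mathbf g/|\mathbf g|$. Apply Lemma A2 conditionally on $\mathbf z$. Here $D_A$ is the least $k$ for which $\langle\mathbf z,\mathbf e_1\rangle,\ldots,\langle\mathbf z,\mathbf e_k\rangle$ have no common zero, so unconditionally it has the law of $D$. This proves (10).

Under (A3) we have $D\ge2$, and hence $n\ge3$. The stated bound follows from

$$P(\chi_2^2/\chi_n^2>b)=(1-b)^{(n-2)/2},\qquad b=u^2/(n-1+u^2).$$

If $r=2$, then $A$ lies in a plane with a rotation invariant law. So $\rho$ is stochastically at most $\chi_2^2/\chi_n^2$, and equality holds. □

## References

Akopyan, A., Hubard, A., Karasev, R., 2016. Lower and upper bounds for the waists of different spaces. arXiv:1612.06926.

Akopyan, A., Karasev, R., 2018. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.

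Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A., 2014. Living on the edge: phase transitions in convex programs with random data. Information and Inference 3, 224–294.

Azaïs, J.-M., Wschebor, M., 2009. Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken.

Berger, M., Holzmann, H., 2025. Smooth and rough paths in mean derivative estimation for functional data. arXiv:2503.24066.

Bogachev, V.I., 1998. Gaussian Measures. American Mathematical Society, Providence.

Cao, G., Wang, J., Wang, L., Todem, D., 2012. Spline confidence bands for functional derivatives. Journal of Statistical Planning and Inference 142, 1557–1570.

Chernozhukov, V., Chetverikov, D., Kato, K., 2014. Anti-concentration and honest, adaptive confidence bands. Annals of Statistics 42, 1787–1818.

Dai, X., Müller, H.G., Tao, W., 2018. Derivative principal component analysis for representing the time dynamics of longitudinal and functional data. Statistica Sinica 28, 1583–1609.

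de Boor, C., 2001. A Practical Guide to Splines. Springer, New York.

Degras, D.A., 2011. Simultaneous confidence bands for nonparametric regression with functional data. Statistica Sinica 21, 1735–1765.

Fenchel, W., 1929. Über Krümmung und Windung geschlossener Raumkurven. Mathematische Annalen 101, 238–252.

Gordon, Y., 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Lecture Notes in Mathematics, vol. 1317. Springer, Berlin, pp. 84–106.

Gromov, M., 2003. Isoperimetry of waists and concentration of maps. Geometric and Functional Analysis 13, 178–215.

Hotelling, H., 1939. Tubes and spheres in $n$-spaces, and a class of statistical problems. American Journal of Mathematics 61, 440–460.

Liebl, D., Reimherr, M., 2023. Fast and fair simultaneous confidence bands for functional parameters. Journal of the Royal Statistical Society, Series B 85, 842–868.

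Mulgund, A., 2026. Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.

Naiman, D.Q., 1986. Conservative confidence bands in curvilinear regression. Annals of Statistics 14, 896–906.

Ota, H., 2026. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.

Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. In: Lecture Notes in Mathematics, vol. 1206. Springer, Berlin, pp. 167–241.

Šidák, Z., 1967. Rectangular confidence regions for the means of multivariate normal distributions. Journal of the American Statistical Association 62, 626–633.

Su, Z.-Y., 2027. Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.

Telschow, F.J.E., Schwartzman, A., 2022. Simultaneous confidence bands for functional data using the Gaussian kinematic formula. Journal of Statistical Planning and Inference 216, 70–94.
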